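\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\LL}{\mathsf{L}}
\DeclareMathOperator{\dist}{dist}

\title{Sources and sinks in the potential equation can be perfectly hidden by a bounded isotropic conductivity in dimensions $d\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate whether boundary data must contain any information about the positions of interior sources and sinks when the conductivity is known and uniformly elliptic. In dimensions $d\geq3$ the answer is no. In the shell between any two concentric cubes we construct a measurable scalar conductivity, bounded above and below by positive constants, such that every finite-energy solution of the source-free equation in the outer cube is constant in the inner cube. Consequently, every source term with zero integral supported in the inner cube produces boundary data which are exactly zero, and the conductivity of the inner cube can be changed without affecting any boundary measurement. Unique continuation rules this out in the plane and for Lipschitz conductivities. The proof shows that an infinite resistor network can be reproduced exactly by a medium of finite contrast. The contrast depends on the shell, and we do not claim that the shell itself is invisible.
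\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification:} 35R30, 35J25, 35B60.\\

\noindent{\bf Keywords:} Inverse source problems, potential equation, null space, cloaking, unique continuation, resistor networks.

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. A distribution $f$ of sources and sinks with $\int_\Omega f=0$ generates a potential $u$ through
\begin{align}
-\nabla\cdot\sigma\nabla u&=f\quad\text{in }\Omega,\label{in1}\\
\mathbf n\cdot\sigma\nabla u&=0\quad\text{on }\partial\Omega,\label{in2}\\
\int_{\partial\Omega}u&=0.\label{in3}
\end{align}
In this paper a \emph{conductivity} $\sigma$ is always measurable, symmetric, bounded and uniformly positive definite. It is \emph{scalar}, or isotropic, if it is a function times the identity. The inverse source problem asks what $u|_{\partial\Omega}$ reveals about $f$ when $\sigma$ is known.

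The forward operator has a large null space, so one usually looks for sources with small support. Point sources can be identified when $\sigma$ is constant \cite{EH}. Elvetun and Nielsen \cite{EN} proposed a weighted sparsity regularization which can be applied with isotropic as well as anisotropic conductivities. They prove that it recovers any single source, and certain collections of sources and sinks, provided that the forward matrix $\mathsf A$ has no parallel columns:
\begin{equation}\label{parallel}
\mathsf A\ee_i\neq\eta\,\mathsf A\ee_j\qquad(i\neq j,\ \eta\in\R).
\end{equation}
The same assumption underlies the more general weightings in \cite{ENS}. It merely says that sources at different places produce different data, and no method can do without it.

Does ellipticity guarantee that much? In the plane \cite{Al}, and for Lipschitz conductivities \cite{GL}, point sources are determined by the data thanks to unique continuation. In the remaining cases one might expect an occasional ambiguity. We show that the information can be lost completely. For $d\geq3$ and any two concentric cubes $D\Subset Q\subseteq\Omega$, we construct a scalar conductivity such that
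\[
\operatorname{supp}f\subseteq D,\quad\int_\Omega f=0\qquad\Longrightarrow\qquad u=0\ \text{ on }(\Omega\setminus Q)\cup\partial\Omega .
\]
Nothing about the number, the positions or the signs of the sources in $D$ can then be inferred from exact data. The cube $D$ may occupy as large a proportion of $Q$ as we like.

Hiding an open set is known as cloaking. Greenleaf, Lassas and Uhlmann \cite{GLU} achieved it with an anisotropic medium which degenerates at the surface of the hidden region. The regularized versions \cite{KSVW}, including the isotropic ones \cite{GKLU}, are approximate and become exact only as the contrast tends to infinity. Our shell is exact at finite contrast. Unlike the cloak in \cite{GLU}, it is not designed to look like a homogeneous medium: it hides its contents, but it may be visible itself.

Unique continuation can fail for $d\geq3$, as shown by Pli\'s \cite{Pl} and, in divergence form, by Miller \cite{Mi}. These examples provide one solution which vanishes on an open set. More recently, non-uniqueness in Calder\'on's problem has been proved for scalar conductivities in $W^{1,p}$, $p<2$, by prescribing the boundary currents of finitely many potentials along a binary tree of domains \cite{Sharp}. Here we must make \emph{all} solutions constant on one open set. To our knowledge this has not been done for any uniformly elliptic conductivity, isotropic or not.

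The proof borrows three ideas. High-contrast media approximate networks and, in three dimensions, non-local interactions \cite{BP,CS}. Energy minimizers with vanishing local averages decay exponentially \cite{MP}. Loads on a rigid framework can be absorbed by changing the stresses in its bars \cite{RW}. We prove the versions that we need.

Section \ref{sec:mot} explains the strategy, and section \ref{sec:disc} defines the network to be reproduced. The main theorem is stated and proved in section \ref{sec:an}, with one step deferred to appendix \ref{app}. Its consequences are collected in section \ref{sec:ex}.

\section{Motivation}\label{sec:mot}
Sources are easy to hide in a resistor network. If a part of the network is attached to the rest at a single node, then sources and sinks with zero sum in that part drive no current through the node. One can imitate such a network with wires embedded in a poor conductor. At finite contrast, however, current leaks through the poor conductor, and infinitely many independent leaks have to be cancelled.

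We reduce this to problems with finitely many potentials. The shell $Q\setminus D$ is divided into cubes which shrink towards $\partial Q$. In each cube we prescribe the boundary values \emph{and} the boundary currents of a finite-dimensional space of potentials. These data are chosen so that the potentials fit together whenever their coefficients obey Kirchhoff's law on a certain infinite network. The resulting solutions are constant in $D$. Since the network accumulates at every point of $\partial Q$, they attain all Dirichlet data, and so there are no other solutions. Up to scaling only finitely many kinds of cubes occur, and this keeps the contrast bounded.

Inside one cube we use a second infinite network, accumulating at the faces of that cube, and we do build it from wires. Only finitely many potentials matter there, and their leaks can be cancelled exactly by adjusting the wires. The assumption $d\geq3$ is needed to let the wires pass one another.

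\section{Discretization}\label{sec:disc}
A \emph{network} is a countable set of nodes with symmetric conductances $c_{tt'}\geq0$. Its \emph{edges} are the pairs of distinct nodes with $c_{tt'}>0$. For any symmetric coefficients $c$ we write
\[
\EE_c(U,\varphi)=\sum_{\{t,t'\}}c_{tt'}(U_t-U_{t'})(\varphi_t-\varphi_{t'}),
\]
and $U$ is \emph{harmonic} at $t$ if $\sum_{t'}c_{tt'}(U_t-U_{t'})=0$. Distances between points of $\R^d$ are measured in the maximum norm. Two non-overlapping closed cubes are \emph{adjacent} if their intersection has dimension $d-1$. Removing faces of dimension $d-2$ does not disconnect an open set, and hence:
\begin{itemize}
\item[(F)] If a connected open set is covered by a locally finite family of non-overlapping closed cubes, then the cubes which meet it form a connected family under adjacency.
\end{itemize}

Let $Q=(-1,1)^d$ and $Q_0=[-a,a]^d$, where $a=1-2^{-n_*}$ and $n_*\geq1$. For $n\geq n_*$ we divide the layer $1-2^{-n}\leq|x|\leq1-2^{-n-1}$ into closed dyadic cubes of side $2^{-n-1}$. These are the \emph{tiles} $Q_1,Q_2,\ldots$. The side $h_j$ of $Q_j$ equals its distance to $\partial Q$, and we put $h_0=2^{-n_*-1}$. For $i\geq0$ let
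\[
\St_i=\{j\geq1:\ Q_j\cap Q_i\neq\emptyset\}.
\]
These sets have at most $T$ elements, for some $T$. Each is connected under adjacency, by (F) applied to a thin neighborhood of $Q_i$ with $Q_0$ removed. The \emph{coarse network} has the nodes $i\geq0$, and $e=\{i,i'\}$ is an edge, with conductance $\bar c_e=\min(h_i,h_{i'})^{d-2}$, if $\St_i\cap\St_{i'}\neq\emptyset$.

Let $\chi_i$ be a product of rescaled copies of standard smooth one-dimensional cutoffs, equal to $1$ within distance $h_i/20$ of $Q_i$ and to $0$ beyond distance $h_i/10$. Then
\[
\Phi_0=\chi_0,\qquad\Phi_i=(1-\chi_0)\,\chi_i\Big/\sum_{k\geq1}\chi_k\quad(i\geq1)
\]
is a smooth partition of unity in $Q$. We have $\Phi_0=1$ on $Q_0$, $\Phi_i=1$ near the center of $Q_i$, and $\Phi_i=0$ on the tile $Q_j$ unless $j\in\St_i$. The sides of touching tiles differ at most by a factor $2$, so
\begin{equation}\label{flatPhi}
\partial_l\Phi_i(x)=0\quad\text{if }x\in Q_j\text{ and }\dist\big(x_l,\tfrac12h_j\mathbb Z\big)<h_j/40 .
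\end{equation}

Next we distribute the coarse network among the tiles. Orient each edge $e$, say from $i$ to $i'$. A \emph{route} is a sequence $j_0,\ldots,j_{2T}$ of tiles in which consecutive members are equal or adjacent, with $j_s\in\St_i$ for $s\leq T$ and $j_s\in\St_{i'}$ for $s\geq T$. Any $j_0\in\St_i$ and $j_{2T}\in\St_{i'}$ are joined by a route. Choose these end points independently and uniformly, and then choose a route between them uniformly.

We introduce a node $(j,e,s)$ whenever $\mathbb P(j_s=j)>0$, and say that it belongs to $Q_j$. The end nodes $(j,e,0)$ and $(j,e,2T)$ are identified with nodes $(j,i)$ and $(j,i')$ which do not depend on $e$. Between $(j,e,s)$ and $(j',e,s+1)$ we put the conductance
\[
2T\,\bar c_e\,\mathbb P(j_s=j,\ j_{s+1}=j').
\]
Every edge with $j\neq j'$ is split into two edges of twice the conductance, and its midpoint $w$ is called a \emph{terminal} of both $Q_j$ and $Q_{j'}$.

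A function $V$ on the coarse network is extended by giving $(j,e,s)$ the value $V_i+\frac{s}{2T}(V_{i'}-V_i)$, and each terminal the average of the values at its two neighbors. Let $\pp^j(V)$ be the vector of values at the terminals of $Q_j$.

\begin{lemma}[The network seen from one tile]\label{lem:tile}
For each $j\geq1$ there is a symmetric matrix $\LL_j$ with zero row sums and strictly negative off-diagonal entries, and for each $i$ with $j\in\St_i$ a strictly positive probability vector $\pi_{ji}$, such that every harmonic $V$ satisfies
\[
V_i=\pi_{ji}\cdot\pp^j(V),\qquad[\LL_j\pp^j(V)]_w+[\LL_{j'}\pp^{j'}(V)]_w=0 .
\]
In the second identity, $w$ is any terminal shared by $Q_j$ and $Q_{j'}$.
\end{lemma}
\begin{proof}
The extension of $V$ is harmonic. At $(j,e,s)$ with $0<s<2T$, the conductances towards $s-1$ and towards $s+1$ have the same sum. At $(j,i)$ the net current is $|\St_i|^{-1}\sum_{i'}\bar c_{ii'}(V_i-V_{i'})=0$.

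The non-terminal nodes of $Q_j$ form a connected network. Indeed, if a route has $j_s=j$ with $s\leq T$, then replacing $j_0,\ldots,j_s$ by $j$ gives a route which links $(j,e,s)$ to $(j,i)$. The case $s\geq T$ is symmetric, and any two nodes $(j,i)$, $(j,i')$ are linked by a constant route. Each terminal is attached to exactly one of these nodes. By the maximum principle, the harmonic function with terminal values $\ee_w$ is therefore positive at all of them. Let $[\pi_{ji}]_w$ be its value at $(j,i)$, and let $\LL_j\ee_w$ be the vector of currents entering through the terminals. The matrix $\LL_j$ is symmetric because it represents the energy, and the other claims follow.
\end{proof}

\section{Analysis}\label{sec:an}
A \emph{solution} in $Q$ is a function $v\in H^1(Q)$ with $\nabla\cdot\sigma\nabla v=0$ in the weak sense.

\begin{theorem}[All solutions are constant in the inner cube]\label{thm:main}
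Let $d\geq3$, $Q=(-1,1)^d$ and $D=[-a,a]^d$ with $0<a<1$. There is a scalar conductivity $\sigma_0$ on $Q\setminus D$, with bounds depending on $d$ and $a$, such that the following holds for every conductivity $\sigma$ on $Q$ which equals $\sigma_0$ outside $D$:
\begin{description}
\item[(a)] Every solution in $Q$ is constant in $D$.
\item[(b)] For each compact $K\subset Q$, the restrictions of the solutions to $K$ form a finite-dimensional space.
\end{description}
\end{theorem}

\begin{remark}
The contrast has to depend on $a$. The solution with boundary values $x_1$ has energy at most $2^d\sup\sigma$. Since it is constant in $D$, its energy is at least a constant times $\inf\sigma/(1-a)$.
\end{remark}

\subsection{A single cube}
Let $R=(0,1)^d$ and $S=\partial R$. We call a map $F$ on $S$ \emph{flat} if it has a $C^2$ extension to $\R^d$ such that, for some $r>0$,
\[
\partial_lF(x)=0\quad\text{whenever }x\in S\text{ and }\min(x_l,1-x_l)<r .
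\]

\begin{theorem}[Finitely many pairs of Cauchy data can be prescribed]\label{thm:cube}
Let $d\geq3$. Let $F:S\to\R^N$ be flat and $G:S\to\R^N$ Lipschitz, and assume that
\begin{equation}\label{kernel}
G(x)=\int_Sk(x,y)\,\big(F(x)-F(y)\big)\,dy
\end{equation}
for a continuous, symmetric and strictly positive kernel $k$. Then there are a scalar conductivity $\sigma$ on $R$ and $u\in H^1(R)^N$ such that
\[
u|_S=F,\qquad\int_R\sigma\nabla u\cdot\nabla v=\int_SG\,v\quad\text{for all }v\in H^1(R).
\]
\end{theorem}

We solve the corresponding problem for a network here, and convert the network into a conductivity in appendix \ref{app}. By linearity we may assume that $N\geq1$ and that the components of $F$ are linearly independent modulo constants.

Let $\ell_n=2^{-n}$ and $X_n=S\cap\ell_n\mathbb Z^d$. The nodes are the triples
\[
t=(n,x,\xi),\qquad n\geq n_0,\quad x\in X_n,\quad\xi\in\{\pm\ee_1,\ldots,\pm\ee_N\},
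\]
where $n_0$ will be large. We call $n$ the \emph{level} of $t$ and write $\ell_t=\ell_n$. In the rest of this subsection the constants do not depend on $n_0$. The potential at the nodes is
\begin{equation}\label{U}
U_t=F(x)-\ell_nG(x)+\ell_n^{3/2}\xi\ \in\R^N .
\end{equation}
The last term does not affect the Cauchy data. It ensures that the local differences of $U$ span $\R^N$, so that all $N$ potentials can be controlled by changing conductances. A real function $\varphi$ on the nodes is \emph{admissible} if $\varphi_t=\varphi^*(x)+O(\ell_t)$ for some Lipschitz function $\varphi^*$ on $S$. The components of $U$ are admissible.

With $\psi(s)=\max(16-|s|,0)$, let $b_{n,x}(y)$ be $\prod_l\psi((y_l-x_l)/\ell_n)$ divided by the sum of these products over $x\in X_n$. For each $n$ this is a partition of unity on $S$, and $m_{n,x}=\int_Sb_{n,x}\asymp\ell_n^{d-1}$. Put $\lambda_{nn'}=2^{\min(n,n')-1}$ if $|n-n'|\leq2$, and $\lambda_{nn'}=0$ otherwise. Then
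\begin{equation}\label{lambda}
\lambda_{nn'}(\ell_{n'}-\ell_n)=\tfrac38,\ \tfrac14,\ 0,\ -\tfrac14,\ -\tfrac38\qquad\text{for }n'=n-2,\ldots,n+2 .
\end{equation}
These five numbers have sum zero. By Jensen's inequality and scaling, there is thus a $\tau\in(0,1)$, independent of $n$, such that
\begin{equation}\label{tau}
\sum_{n'=n-2}^{n+2}\lambda_{nn'}\big(\ell_n^{3/2}-(1-\tau)\ell_{n'}^{3/2}\big)=0 .
\end{equation}
Our preliminary conductances are
\[
c^0_{tt'}=\lambda_{nn'}\Big(\frac{1-\tau}{2N}\,\delta_{\xi\xi'}+\frac{\tau}{4N^2}\Big)\int_Sb_{n,x}\,b_{n',x'} .
\]
The ratios $c^0_{tt'}/\ell_t^{d-2}$ take only finitely many values.

Two distinct nodes are \emph{neighbors} if $|n-n'|\leq1$ and $|x-x'|\leq\max(\ell_n,\ell_{n'})$. Let $Y_t$ be the set of nodes $t'$ with $n'\in\{n,n+1\}$ and $|x'-x|\leq\ell_n$. A \emph{difference} on a finite set $Y$ is a functional $\alpha(\varphi)=\sum_{t\in Y}\alpha_t\varphi_t$ with $\sum\alpha_t=0$, and we put $\|\alpha\|=\sum|\alpha_t|$. Any two differences on $Y$ satisfy
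\begin{equation}\label{bracket}
[\alpha,\beta]:=\alpha(U)\beta(\varphi)+\beta(U)\alpha(\varphi)=\EE_\omega(U,\varphi),\qquad\omega_{tt'}=-\alpha_t\beta_{t'}-\alpha_{t'}\beta_t .
\end{equation}
Such a bracket can therefore be absorbed by changing the conductances within $Y$.

\begin{lemma}[Local differences of $U$]\label{lem:local}
Let $n_0$ be large and $t=(n,x,\xi)$.
\begin{description}
\item[(a)] If $t'$ is a neighbor of $t$, then $c^0\geq\ell_n^{d-2}/C$ on all pairs in $Y_t\cup Y_{t'}$.
\item[(b)] Each $z\in\R^N$ equals $\alpha(U)$ for a difference $\alpha$ on $Y_t$ with $\|\alpha\|\leq C|z|\ell_n^{-3/2}$.
\item[(c)] If $|x'-x|+\ell_{n'}\leq L\ell_n$, then $U_{t'}-U_t=\beta(U)$ for a difference $\beta$ on $Y_t$ with $\|\beta\|\leq C_L$.
\end{description}
\end{lemma}
\begin{proof}
In (a) we may assume that $n\leq n'$. The nodes involved have levels in $\{n,n+1,n+2\}$ and lie within $8\ell_{n+2}$ of $x$. Their functions $b$ are thus bounded below within distance $\ell_{n+2}$ of $x$. For (b), note that $U_{(n,x,\xi)}-U_{(n,x,-\xi)}=2\ell_n^{3/2}\xi$. For (c), Taylor's formula gives
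\[
U_{t'}-U_t=\sum_l(x_l'-x_l)\,\partial_lF(x)+(\ell_n-\ell_{n'})G(x)+O(\ell_n^{3/2}).
\]
The node $(n+1,x,\xi)$ belongs to $Y_t$, and by flatness so does $(n,x+\ell_n\ee_l,\xi)$ if $\partial_lF(x)\neq0$. The same formula, applied to these nodes, represents $\ell_nG(x)$ and $\ell_n\partial_lF(x)$ by bounded differences, up to errors $O(\ell_n^{3/2})$. All the errors are covered by (b).
\end{proof}

\begin{lemma}[A network with the prescribed Cauchy data]\label{lem:net}
If $n_0$ is large, then there are conductances $c$ such that
\begin{equation}\label{exact}
\EE_c(U,\varphi)=\int_SG\,\varphi^*\qquad\text{for all admissible }\varphi .
\end{equation}
We have $c\geq c^0/2$ on all pairs, and $c\leq2c^0$ on all but finitely many.
\end{lemma}
\begin{proof}
Level $n$ has $O(\ell_n^{1-d})$ nodes, and so it contributes $O(\ell_n)$ to $\EE_{c^0}(U,\varphi)$. The series below converge absolutely for the same reason. We call the nodes of levels $n_0$ and $n_0+1$ \emph{top nodes}.

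\emph{Step 1: The residual.} Suppose that $\partial_lF(x)\neq0$. Near $x$, the surface $S$ and the grids are then products with the $l$-th coordinate as one factor. The integer translates of $\psi/256$ reproduce affine functions and $\psi$ is even, so
\[
\sum_{x'\in X_{n'}}(x_l'-x_l)\int_Sb_{n,x}b_{n',x'}=\int_S(y_l-x_l)\,b_{n,x}(y)\,dy=0 .
\]
The current from $t$ to level $n'$, which is the sum of $c^0_{tt'}(U_t-U_{t'})$ over that level, consequently equals
\begin{equation}\label{current}
\frac{m_{n,x}}{2N}\,\lambda_{nn'}\Big((\ell_{n'}-\ell_n)G(x)+\big(\ell_n^{3/2}-(1-\tau)\ell_{n'}^{3/2}\big)\xi+O(\ell_n^2)\Big).
\end{equation}
Let $r_t$ be the sum of \eqref{current} over $n'\geq n_0$. By \eqref{lambda} and \eqref{tau}, $r_t=O(\ell_t^d)$ unless $t$ is a top node. For a top node,
\[
r_t=-m_t\big(G(x)+O(\ell_{n_0}^{1/2})\big),
\]
where $m_t$ is $m_{n,x}/(2N)$ times $5/8$ on level $n_0$ and times $3/8$ on level $n_0+1$.

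Sum by parts over the levels up to $M$. The boundary term consists of the currents \eqref{current} with $n\leq M<n'$, whose coefficients \eqref{lambda} add up to $-\frac14-\frac38-\frac38=-1$. As $M\to\infty$ we obtain
\begin{equation}\label{green}
\EE_{c^0}(U,\varphi)=\int_SG\varphi^*+\sum_tr_t\varphi_t .
\end{equation}

\emph{Step 2: Moving the residual to the top.} Let $t$ be a node of level $n\geq n_0+2$. Choose a chain of neighbors $t=t_n,t_{n-1},\ldots,t_{n_0}$, with $t_j$ on level $j$. The base points of $t$ and $t_j$ are within $2\ell_j$ of each other. Lemma \ref{lem:local} gives differences $\alpha_j,\beta_j$ on $Y_{t_j}$ with
\[
\alpha_j(U)=r_t,\quad\|\alpha_j\|\leq C|r_t|\ell_j^{-3/2},\qquad\beta_j(U)=U_t-U_{t_j},\quad\|\beta_j\|\leq C .
\]
Put $H_j=r_t\varphi_{t_j}-(U_t-U_{t_j})\,\alpha_j(\varphi)$ and $\gamma_j(\varphi)=\varphi_{t_j}-\varphi_{t_{j-1}}$. Then $H_n=r_t\varphi_t$ and
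\[
H_j-H_{j-1}=[\alpha_{j-1},\gamma_j]+[\alpha_{j-1}-\alpha_j,\beta_j].
\]
By \eqref{bracket}, the right-hand side is given by coefficients of size $O(|r_t|\ell_j^{-3/2})$ on the pairs in $Y_{t_j}\cup Y_{t_{j-1}}$. The sum of $|r_t|$ over all $t$ whose chain passes through a given node of level $j$ is at most
\[
C\sum_{n\geq j}(\ell_j/\ell_n)^{d-1}\ell_n^d\leq C\ell_j^d .
\]
We now sum over $j$ and $t$. The non-top terms in \eqref{green} become $\EE_\omega(U,\varphi)+\sum_tH_{n_0}$, and Lemma \ref{lem:local}(a) shows that $|\omega|\leq C\ell_{n_0}^{1/2}c^0$. Since $|U_t-U_{t_{n_0}}|\leq C\ell_{n_0}$, the sum $\sum_tH_{n_0}$ is a combination of top values of $\varphi$ with coefficients $O(\ell_{n_0}^{d-1/2})$. Hence
\[
\EE_{c^0-\omega}(U,\varphi)=\int_SG\varphi^*-\sum_{t\text{ top}}m_t\big(G(x)+O(\ell_{n_0}^{1/2})\big)\varphi_t .
\]

\emph{Step 3: Closing the network.} Add the conductance $m_tm_{t'}k(x,x')$ between any two top nodes, and call the result $c^1$. The weights $m_t$ define Riemann sums for integrals over $S$. Thus \eqref{kernel} gives
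\[
\EE_{c^1}(U,\varphi)=\int_SG\varphi^*+\sum_{t\text{ top}}m_tz_t\varphi_t,\qquad\max_t|z_t|\to0\ \text{ as }n_0\to\infty .
\]
Let $p_t$ be $U_t$ minus the $m$-weighted mean of $U$ over the top nodes, and put $\Sigma=\sum m_tp_tp_t^T$ and $\mathsf Z=\sum m_tz_tp_t^T$. By \eqref{kernel}, $\int_SG=0$ and $\int_SGF^T$ is symmetric. Taking $\varphi=1$, and then the components of $U$, we find that $\sum m_tz_t=0$ and that $\mathsf Z$ is symmetric. The matrix $\Sigma$ tends to a positive definite limit, because the components of $F$ are independent modulo constants. Therefore
\[
k'_{tt'}=z_t^T\Sigma^{-1}p_{t'}+p_t^T\Sigma^{-1}z_{t'}-p_t^T\Sigma^{-1}\mathsf Z\Sigma^{-1}p_{t'}
\]
is symmetric and tends uniformly to zero. Moreover, $\sum_{t'}m_{t'}k'_{tt'}=0$ and $\sum_{t'}m_{t'}k'_{tt'}p_{t'}=z_t$, so that $\sum_{t'}m_{t'}k'_{tt'}(U_t-U_{t'})=-z_t$. Replacing $k$ by $k+k'$, which is positive for large $n_0$, yields \eqref{exact}.
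\end{proof}

\subsection{Joining the cubes}
The terminals of section \ref{sec:disc} will be represented by small patches on the facets of the tiles. The next lemma shows that the resulting Cauchy data have the form \eqref{kernel}.

Let $\gamma_1,\ldots,\gamma_q\geq0$ be smooth functions on $S$ with unit integrals and disjoint supports, each support lying in the interior of a facet. For $\eta>0$ define
\begin{equation}\label{zeta}
\eta_w=\eta\max\gamma_w,\qquad\zeta_w=\beta_w\frac{\gamma_w}{\gamma_w+\eta_w},
\end{equation}
where the number $\beta_w$ is determined by $\int_S\gamma_w\zeta_w=1$. Note that $\beta_w\to1$ as $\eta\to0$.

\begin{lemma}[Terminals as Cauchy data]\label{lem:window}
Let $\LL$ be a symmetric $q\times q$ matrix with zero row sums and strictly negative off-diagonal entries. Let $\pi$ be a continuous map from $S$ to the strictly positive probability vectors in $\R^q$ which is constant on the support of each $\gamma_w$. For $\pp\in\R^q$ put
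\[
F_\pp=\pi\cdot\pp+\sum_w\zeta_w\,(p_w-\pi\cdot\pp),\qquad G_\pp=\sum_w\gamma_w\,[\LL\pp]_w .
\]
For every sufficiently small $\eta$, all the pairs $(F_\pp,G_\pp)$ satisfy \eqref{kernel} with one continuous, symmetric and strictly positive kernel.
\end{lemma}
\begin{proof}
Fix $s>0$ so small that $\mathsf I-s\LL$ is invertible, has positive entries, and satisfies $(\mathsf I-s\LL)^{-1}\pi>0$ on $S$. Let $\tilde\eta=O(\eta)$ be a positive continuous function which equals $\eta_w$ on the support of $\gamma_w$, and let $\pi^w$ be the value of $\pi$ there. With $\gamma=(\gamma_w)$ and $\hat p_w=\pi^w\cdot\pp+\beta_w(p_w-\pi^w\cdot\pp)$, the definitions give
\[
\Big(\sum_w\gamma_w+\tilde\eta\Big)F_\pp=\gamma\cdot\hat\pp+\tilde\eta\,\pi\cdot\pp,\qquad\int_S\gamma_wF_\pp=p_w .
\]
Define
\[
\mathsf B\pp=\hat\pp-s\LL\pp,\qquad\kappa=\frac{\gamma+\tilde\eta\,\mathsf B^{-T}\pi}{s},\qquad\mathsf M\pp=\int_S\kappa F_\pp .
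\]
As $\eta\to0$ we have $\mathsf B\to\mathsf I-s\LL$ and $\mathsf M\to\mathsf I/s$. For small $\eta$, both $\kappa$ and $\mathsf B\mathsf M^{-1}$ thus have positive entries. With $\kappa_0=(\sum\gamma_w+\tilde\eta)/s$,
\begin{equation}\label{robin}
\kappa\cdot\mathsf B\pp=\kappa_0F_\pp-G_\pp .
\end{equation}
Multiplying by $F_{\pp'}$ and integrating, we see that
\[
\mathsf B\pp\cdot\mathsf M\pp'=\int_S\kappa_0F_\pp F_{\pp'}-\LL\pp\cdot\pp'
\]
is symmetric in $\pp$ and $\pp'$. Hence $\mathsf B\mathsf M^{-1}$ is symmetric, and so is the positive kernel $k(x,y)=\kappa(x)\cdot\mathsf B\mathsf M^{-1}\kappa(y)$. By \eqref{robin}, $\int_Sk(\cdot,y)F_\pp(y)\,dy=\kappa_0F_\pp-G_\pp$. The choice $\pp=(1,\ldots,1)$ shows that $\int_Sk(\cdot,y)\,dy=\kappa_0$, and \eqref{kernel} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Enlarging $D$, and putting $\sigma_0=1$ on the added set, we may assume that $D=Q_0$ as in section \ref{sec:disc}.

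\emph{Step 1: The conductivity.} Two adjacent tiles meet in a facet of the smaller one, and they share a bounded number of terminals. By \eqref{flatPhi}, all the $\Phi_i$ are constant near the center of this facet. In that neighborhood we give each shared terminal $w$ its own function $\gamma_w$, taken from a fixed list of bumps with disjoint supports and rescaled to the facet. The functions $\gamma_w$ and $\zeta_w$ are the same for both tiles. On $\partial Q_j$ we consider the data of Lemma \ref{lem:window} with
\[
\LL=\LL_j,\qquad\pi=\sum_i\Phi_i\,\pi_{ji}.
\]
By \eqref{flatPhi}, the functions $F_\pp$ are flat once $Q_j$ is rescaled to the unit cube.

Under this rescaling, $\gamma_w$ is multiplied by $h_j^{d-1}$ and $\LL_j$ by $h_j^{2-d}$, while the values of $\zeta_w$ and of a conductivity are unchanged. The rescaled data depend only on the arrangement of the tiles within a bounded number of steps from $Q_j$, on the orientations of the edges, and on the assignment of bumps to terminals. Only finitely many cases occur. We can therefore fix one $\eta$ for which Lemma \ref{lem:window} applies to every tile, and then use Theorem \ref{thm:cube} finitely many times, with $F=(F_{\ee_1},\ldots,F_{\ee_q})$. This yields a scalar conductivity $\sigma_0$ on $Q\setminus D$ with uniform bounds. For each tile and each $\pp$, the solution $u^j_\pp$ in $Q_j$ with boundary values $F_\pp$ has the boundary current $G_\pp$.

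\emph{Step 2: Solutions generated by the coarse network.} Let $V$ be harmonic on the coarse network, and write $\Phi V=\sum_iV_i\Phi_i$. Define
\[
u_V=u^j_{\pp^j(V)}\ \text{ in }Q_j\quad(j\geq1),\qquad u_V=V_0\ \text{ in }D .
\]
By Lemma \ref{lem:tile}, the trace on $\partial Q_j$ is $\Phi V+\sum_w\zeta_w(p_w-\Phi V)$. The traces from the two sides of a facet thus agree, and on $\partial D$ they equal $V_0$. By the same lemma, the currents from the two sides cancel, and they vanish on $\partial D$. Hence $u_V\in H^1_{\rm loc}(Q)$ and $\nabla\cdot\sigma\nabla u_V=0$ in $Q$, whatever the conductivity in $D$.

The map $\pp\mapsto u^j_\pp$ is linear and preserves constants. Since there are finitely many cases,
\begin{equation}\label{tilebound}
\int_{Q_j}|\nabla u_V|^2+h_j^{-2}\int_{Q_j}|u_V-V_j|^2\leq C\sum_{i:\,j\in\St_i}\ \sum_{i'}\bar c_{ii'}(V_i-V_{i'})^2 .
\end{equation}
The same bound holds for $\Phi V$, with $V$ arbitrary. We will use the standard fact that
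\begin{equation}\label{hardy}
w\in H^1_{\rm loc}(Q),\quad\nabla w\in L^2,\quad w/\dist(\cdot,\partial Q)\in L^2\qquad\Longrightarrow\qquad w\in H^1_0(Q),
\end{equation}
which follows by cutting off near $\partial Q$. It shows that $u_V-\Phi V\in H_0^1(Q)$ if $V$ has finite energy $\EE_{\bar c}(V,V)$.

\emph{Step 3: There are no other solutions.} Let $v$ be a solution, and let $V^0_i$ be its mean over $Q_i$. Poincar\'e's inequality on chains of adjacent cubes shows that $V^0$ has finite energy and, with \eqref{hardy}, that $v-\Phi V^0\in H^1_0(Q)$.

Let $\mathcal H_0$ be the completion of the finitely supported node functions in the energy norm. The map $\Phi$ extends to a bounded operator from $\mathcal H_0$ to $H^1_0(Q)$. Point values are continuous on $\mathcal H_0$, because $\Phi_i=1$ near the center of $Q_i$. The minimizer $V$ of the energy over $V^0+\mathcal H_0$ is harmonic, and
\[
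u_V-v=(u_V-\Phi V)+\Phi(V-V^0)+(\Phi V^0-v)\in H^1_0(Q).
\]
By uniqueness for the Dirichlet problem, $v=u_V$. This proves (a). A compact set meets finitely many tiles, and on these $u_V$ depends linearly on finitely many values of $V$. This proves (b).
\end{proof}

\section{Examples}\label{sec:ex}
Throughout this section $d\geq3$. In the first two examples, $\Omega\supseteq Q$ is a bounded Lipschitz domain and $\sigma$ is any conductivity on $\Omega$ which equals $\sigma_0$ on $Q\setminus D$.

\subsection{Example 1: Invisible sources and sinks}
\begin{corollary}[The data vanish]\label{cor:source}
If $f\in L^2(\Omega)$ is supported in $D$ and $\int f=0$, then the solution of \eqref{in1}--\eqref{in3} vanishes on $\Omega\setminus Q$ and on $\partial\Omega$.
\end{corollary}
\begin{proof}
Let $u\in H^1_0(Q)$ solve \eqref{in1} in $Q$, and extend it by zero. Given $\varphi\in H^1(\Omega)$, let $v$ be the solution in $Q$ with the same trace on $\partial Q$. Since $v$ is constant in $D$,
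\[
\int_\Omega\sigma\nabla u\cdot\nabla\varphi=\int_Q\sigma\nabla u\cdot\nabla(\varphi-v)=\int_Qf(\varphi-v)=\int_\Omega f\varphi .
\]
Thus $u$ solves \eqref{in1}--\eqref{in3}.
\end{proof}

In \cite{EN}, the $j$-th column of the forward matrix holds the data generated by $\phi_j-|\Omega|^{-1}\int\phi_j$, where $\phi_j$ is a local basis function. If the state equation is solved exactly, then Corollary \ref{cor:source} shows that this column is $\int\phi_j$ times one fixed vector whenever $\phi_j$ is supported in $D$. Condition \eqref{parallel} thus fails for all such pairs at once. Any two source terms which agree outside $D$ give the same data, so neither weights nor sign or box constraints can tell two admissible ones apart.

If $\Omega=Q$, then the forward operator also has finite rank on the source terms supported in any fixed compact set. Indeed, $\int_{\partial\Omega}ug=\int_\Omega fv_g$, where $v_g$ is a solution with the boundary current $g$ of mean zero, and Theorem \ref{thm:main}(b) applies.

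\subsection{Example 2: An invisible inclusion}
\begin{corollary}[The conductivity in $D$ cannot be detected]
The Dirichlet-to-Neumann map on $\partial\Omega$ does not depend on $\sigma|_D$.
\end{corollary}
\begin{proof}
A solution in $\Omega$ has zero gradient in $D$. It therefore remains a solution, with the same current, when $\sigma|_D$ is changed.
\end{proof}

\subsection{Example 3: The whole space}
\begin{corollary}[A Liouville property without growth conditions]
There is a scalar conductivity on $\R^d$ for which every $H^1_{\rm loc}(\R^d)$ solution of $\nabla\cdot\sigma\nabla v=0$ is constant.
\end{corollary}
\begin{proof}
Take $a=1/2$, $\sigma=1$ in $D$, and $\sigma(x)=\sigma_0(2^{-m}x)$ in $2^m(Q\setminus D)$ for $m\geq0$. Every solution is then constant in $2^mD$ for all $m$.
\end{proof}

Our conductivity is discontinuous, and the proof gives no useful upper bound for its contrast. We do not know whether it can be chosen H\"older continuous or close to a constant, nor whether the shell can be given the boundary measurements of a homogeneous medium.

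\appendix
\section{Proof of Theorem \ref{thm:cube}}\label{app}
Fix $n_0$ and $c$ as in Lemma \ref{lem:net}. From now on the constants may depend on them. Let $\rho$ be the graph distance defined by the neighbor relation. This graph is connected and has bounded degree. Nodes of comparable scale $\ell$ whose base points are $O(\ell)$ apart are at bounded $\rho$-distance. In particular this holds for the ends of each edge $e=\{t,t'\}$ of $c$, and $c_e\asymp\ell_t^{d-2}$. For an ordered pair $\nu=(t,t')$ of neighbors we put $\partial_\nu\varphi=\varphi_t-\varphi_{t'}$ and $\ell_\nu=\ell_t$. The distance between two such pairs is that between their first nodes.

\medskip\noindent\emph{Step 1: Distant couplings can be moved to the edges.} Let $\nu=(t,t')$, $\nu'=(s,s')$ and $m=\rho(t,s)$. We claim that
\begin{equation}\label{resolve}
[\partial_\nu,\partial_{\nu'}]=\EE_{\omega^{\nu\nu'}}(U,\varphi),\qquad|\omega^{\nu\nu'}|\leq C^{m+1},
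\end{equation}
where $\omega^{\nu\nu'}$ is supported on edges within distance $m+C$ of $t$.

Choose a path of neighbors $t=t_0,\ldots,t_m=s$, and put $t_{-1}=t'$, $t_{m+1}=s'$, $\alpha_{-1}=\partial_\nu$ and $\beta_{m+1}=\partial_{\nu'}$. Repeated use of Lemma \ref{lem:local}(c) gives differences $\alpha_j,\beta_j$ on $Y_{t_j}$, $0\leq j\leq m$, of norm at most $C^{m+1}$, with $\alpha_j(U)=\partial_\nu U$ and $\beta_j(U)=\partial_{\nu'}U$. Then
\[
[\partial_\nu,\partial_{\nu'}]=\sum_{j=-1}^m[\alpha_j,\beta_{j+1}]-\sum_{j=0}^m[\alpha_j,\beta_j],
\]
and \eqref{resolve} follows from \eqref{bracket} and Lemma \ref{lem:local}(a).

\medskip\noindent\emph{Step 2: One cell for each node.} For $t=(n,x,\xi)$ we choose a point $z_t\in R$ with $\dist(z_t,S)\geq\ell_t$ and $|z_t-x|\leq C\ell_t$, and we draw the edges as straight segments. By convexity, a segment at $z_t$ stays at distance $\asymp\ell_t$ from $S$. Hence segments whose nodes are far apart in $\rho$ are at least $\ell_t/C$ apart.

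The points are chosen successively, with $z_t$ at distance at least $\ell_t/C$ from the affine hull of any three or fewer earlier points within a fixed large $\rho$-distance. This is possible because the number of hulls is bounded and, as $d\geq3$, each lies in a hyperplane. Any four nearby points then span a uniformly non-degenerate tetrahedron. Thus segments without a common end are at least $\ell_t/C$ apart, and segments with a common end make an angle of at least $1/C$.

Take a dyadic Whitney decomposition of $R$, and subdivide each cube into $M^d$ equal \emph{bricks}, where $M$ is a large power of $2$. Assign to $t$ the bricks which meet the first third of a segment starting at $z_t$. These families are disjoint, and by (F) each is connected under adjacency. For every edge $\{t,t'\}$, take a shortest chain between the families of $t$ and $t'$ among the bricks which meet the middle third, and assign its interior bricks to $t$. For large $M$, this chain avoids all other families and chains. Finally, in successive rounds, give each unassigned brick which is adjacent to an assigned one the node of such a brick. Every brick is reached within a bounded number of rounds.

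Let $P_t$ be the interior of the union of the bricks assigned to $t$. These cells partition $R$ up to a null set. Each is connected and consists of a bounded number of bricks of side $\asymp\ell_t$, so finitely many shapes occur up to translation and scaling. The cells of the two ends of an edge share a facet of a brick.

\medskip\noindent\emph{Step 3: The conductivity.} We use two small parameters, first $\delta$ and then $\varepsilon$. Constants $C$ depend on neither, and constants $C_\delta$ do not depend on $\varepsilon$. The \emph{body}
\[
B_t=\{y\in P_t:\ \dist(y,\partial P_t)>\delta\ell_t\}
\]
is a connected Lipschitz polyhedron. For each edge $e=\{t,t'\}$, take the concentric half-size copy of a shared facet and extend it in the normal direction until it reaches $B_t$ and $B_{t'}$. This box is the \emph{bridge} $T_e$. Different bridges are at least $\ell_t/C$ apart. Let $Z$ be the complement of the bodies in $R$, and let $Z_0$ be $Z$ without the bridges. For $\theta$ in
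\[
\Theta=\prod_e\,[c_e/2,\ 3c_e/2]
\]
we define
\[
\sigma=\varepsilon^{-1}\text{ on the bodies},\qquad\sigma=\theta_e\,\frac{\text{length of }T_e}{\text{cross-section of }T_e}\text{ on }T_e,\qquad\sigma=\varepsilon\text{ on }Z_0 .
\]
On the bridges $\sigma\asymp\delta$, so $\varepsilon\leq\sigma\leq\varepsilon^{-1}$ for small $\varepsilon$. All estimates below are uniform in $\theta$.

Put $A(u,v)=\int_R\sigma\nabla u\cdot\nabla v$, and let $W$ consist of the functions in $H^1(R)$ with mean zero on every body. Poincar\'e's inequality on the cells and \eqref{hardy} show that $W\subset H^1_0(R)$. Thus $W$ is a Hilbert space with the inner product $A$. Let $\Pi$ be the $A$-orthogonal projection of $H^1(R)$ onto $W$.

Choose a partition of unity $\{\phi_t\}$ in $R$ such that $\phi_t=1$ on $B_t$, each $\phi_t$ is an affine function of the axial coordinate on every bridge, $|\nabla\phi_t|\leq C_\delta/\ell_t$, and $\phi_t$ is supported within $\rho$-distance $C$ of $P_t$. To obtain it, extend the prescribed values to non-negative Lipschitz functions with such supports, add $\ell_t^{-1}\dist(\cdot,R\setminus Z_0)$ times a cutoff which equals $1$ on $P_t$, and divide by the sum. For admissible $\varphi$, the function $J\varphi=\sum\varphi_t\phi_t$ is Lipschitz and has the trace $\varphi^*$. We set
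\[
u=JU-\Pi JU,\qquad\text{so that }u|_S=F .
\]

Let $v$ be Lipschitz in $R$, and let $\varphi_t$ be its mean over $B_t$. Then $\varphi$ is admissible, $\varphi^*=v|_S$ and $v-J\varphi\in W$. Therefore
\[
A(u,v)=A(JU,J\varphi)-A(\Pi JU,\Pi J\varphi).
\]
On a bridge, $\nabla J\varphi$ is $\varphi_t-\varphi_{t'}$ times a constant axial vector. On $Z_0\cap P_t$ it equals $\sum_{t'}(\varphi_{t'}-\varphi_t)\nabla\phi_{t'}$. Expanding these differences along shortest paths of neighbors, we get
\[
\nabla J\varphi=\sum_\nu(\partial_\nu\varphi)\,X_\nu ,
\]
with convergence in $L^2$. Here $X_\nu$ vanishes on the bodies, is constant and axial on each bridge, is bounded by $C_\delta/\ell_\nu$, and is supported within $\rho$-distance $C$ of $\nu$. Define $w_\nu\in W$ by $A(w_\nu,w)=\int\sigma X_\nu\cdot\nabla w$ for all $w\in W$. Then $\Pi J\varphi=\sum_\nu(\partial_\nu\varphi)w_\nu$, and
\begin{equation}\label{rep}
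A(u,v)=\EE_\theta(U,\varphi)+\sum_{\nu,\nu'}r_{\nu\nu'}\,\partial_\nu U\,\partial_{\nu'}\varphi,
\qquad r_{\nu\nu'}=\varepsilon\int_{Z_0}X_\nu\cdot X_{\nu'}-A(w_\nu,w_{\nu'}).
\end{equation}
The coefficients $r_{\nu\nu'}$ are symmetric. The next step shows, in particular, that the double series converges absolutely.

\medskip\noindent\emph{Step 4: The leaks are small and decay rapidly.} We claim that for each $q\in(0,1)$ there is a $\delta$ such that, for all small $\varepsilon$,
\begin{equation}\label{decay}
|r_{\nu\nu'}|\leq C_\delta\,\varepsilon\,\ell_\nu^{d-2}\,q^{\rho(\nu,\nu')} .
\end{equation}

For $w\in W$ put $e_t(w)=\int_{P_t}\sigma|\nabla w|^2$. The integral of $\sigma X_\nu\cdot\nabla w$ over a bridge involves only the means of $w$ over its two ends. By the trace and Poincar\'e inequalities on the bodies, these are controlled by $\int_{B_t}|\nabla w|^2\leq\varepsilon e_t(w)$. On $Z_0$ we use $\sigma=\varepsilon$ and the Cauchy--Schwarz inequality. This gives
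\begin{equation}\label{small}
\Big|\int\sigma X_\nu\cdot\nabla w\Big|^2\leq C_\delta\,\varepsilon\,\ell_\nu^{d-2}\max_{\rho(t,\nu)\leq C}e_t(w),
\qquad A(w_\nu,w_\nu)\leq C_\delta\,\varepsilon\,\ell_\nu^{d-2}.
\end{equation}

Now let $w=w_\nu$. Since $w$ has mean zero on $B_t$, its restriction to $B_t$ has an extension $y_t\in H^1_0(P_t)$ with $\|\nabla y_t\|_{L^2}\leq C_\delta\|\nabla w\|_{L^2(B_t)}$. Then $y_t\in W$ and
\begin{equation}\label{ext}
\int_Z\sigma|\nabla y_t|^2\leq C_\delta\,\varepsilon\int_{B_t}\sigma|\nabla w|^2 .
\end{equation}
The function $z=w-\sum_ty_t$ vanishes on all the bodies, and
\begin{equation}\label{thin}
\int_{P_t}\sigma z^2\leq C\delta^2\ell_t^2\int_{P_t}\sigma|\nabla z|^2\leq C\delta^2\ell_t^2\,e_t(w).
\end{equation}
On the bridges, the first inequality follows by integrating along the axis. On $Z_0$ it follows from $\varepsilon\leq\sigma$ and the unweighted inequality in each brick, where $z$ vanishes outside a boundary layer of width $\delta\ell_t$. The second inequality follows from \eqref{ext} when $\varepsilon$ is small.

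Let $\chi$ be a cutoff which equals $1$ on $P_t$, satisfies $|\nabla\chi|\leq C/\ell_t$, and is supported within $\rho$-distance $L$ of $t$. We take the constant $L$ so large that it also bounds the range of $X_\nu$. If $\rho(t,\nu)>2L$, then $A(w,y_t)=0$ and $A(w,\chi^2z)=0$. The first identity and \eqref{ext} give
\[
\int_{B_t}\sigma|\nabla w|^2\leq C_\delta\,\varepsilon\,e_t(w).
\]
The second gives
\[
\int\sigma\chi^2|\nabla z|^2\leq C\int\sigma z^2|\nabla\chi|^2+C\sum_{\rho(t,t')\leq L}\int_Z\sigma|\nabla y_{t'}|^2 .
\]
Together with \eqref{ext} and \eqref{thin}, these imply
\[
e_t(w)\leq(C\delta^2+C_\delta\varepsilon)\max_{\rho(t,t')\leq L}e_{t'}(w).
\]
For any $\vartheta\in(0,1)$ we can make the factor smaller than $\vartheta$, by choosing $\delta$ and then $\varepsilon$ small. Iteration yields $e_t(w_\nu)\leq\vartheta^{\rho(t,\nu)/L-2}A(w_\nu,w_\nu)$. We insert this in \eqref{small}, applied to $A(w_\nu,w_{\nu'})=\int\sigma X_{\nu'}\cdot\nabla w_\nu$, and use $\ell_{\nu'}\leq2^{\rho(\nu,\nu')}\ell_\nu$. For small $\vartheta$ this bounds the second term of $r_{\nu\nu'}$ as required. The first term is $O(C_\delta\varepsilon\ell_\nu^{d-2})$ and vanishes for $\rho(\nu,\nu')>2L$. This proves \eqref{decay}.

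\medskip\noindent\emph{Step 5: Exact cancellation.} Put
\[
\Delta_e(\theta)=\frac12\sum_{\nu,\nu'}r_{\nu\nu'}(\theta)\,\omega^{\nu\nu'}_e .
\]
For a given edge $e$, at most $C^{m+1}$ pairs with $\rho(\nu,\nu')=m$ contribute, and for these $\ell_\nu^{d-2}\leq C^{m+1}c_e$. By \eqref{resolve} and \eqref{decay},
\[
\sum_{\nu,\nu'}|r_{\nu\nu'}|\,|\omega_e^{\nu\nu'}|\leq C_\delta\,\varepsilon\,c_e\sum_{m\geq0}C_1^{m+1}q^m,
\]
where $C_1$ depends on neither $\delta$ nor $\varepsilon$. Choose $q=1/(2C_1)$, then $\delta$ as in step 4, and finally $\varepsilon$ so small that the right-hand side is at most $c_e/2$. Since $\EE_c(U,\varphi)$ converges absolutely, we may insert \eqref{resolve} in \eqref{rep} and rearrange:
\begin{equation}\label{final}
A(u,v)=\EE_{\theta+\Delta(\theta)}(U,\varphi).
\end{equation}

The map $\theta\mapsto c-\Delta(\theta)$ sends $\Theta$ into itself, and $\Theta$ is convex, compact and metrizable in the product topology. The map is also continuous. Indeed, if a sequence of vectors $\theta$ converges componentwise, then the conductivities converge almost everywhere with uniform bounds. Each $w_\nu$ then converges in $H^1$, and so each $r_{\nu\nu'}$ converges. The series for $\Delta_e$ converges uniformly on $\Theta$.

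By the Schauder--Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point. There is thus a $\theta\in\Theta$ with $\theta+\Delta(\theta)=c$. For this $\theta$, \eqref{final} and \eqref{exact} give
\[
\int_R\sigma\nabla u\cdot\nabla v=\int_SG\,v
\]
for all Lipschitz $v$, and by density for all $v\in H^1(R)$. \qed

\begin{thebibliography}{99}
\bibitem{Al} G.~Alessandrini. Strong unique continuation for general elliptic equations in 2D. \emph{J. Math. Anal. Appl.}, 386:669--676, 2012.
\bibitem{BP} L.~Borcea and G.~C. Papanicolaou. Network approximation for transport properties of high contrast materials. \emph{SIAM J. Appl. Math.}, 58:501--539, 1998.
\bibitem{CS} M.~Camar-Eddine and P.~Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. \emph{Math. Models Methods Appl. Sci.}, 12:1153--1176, 2002.
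\bibitem{EH} A.~El~Badia and T.~Ha-Duong. An inverse source problem in potential analysis. \emph{Inverse Problems}, 16:651--663, 2000.
\bibitem{EN} O.~L. Elvetun and B.~F. Nielsen. Identifying the source term in the potential equation with weighted sparsity regularization. arXiv:2212.04187, 2022.
\bibitem{ENS} O.~L. Elvetun, B.~F. Nielsen, and N.~Sudheer. Weighting operators for sparsity regularization. arXiv:2505.05234, 2025.
\bibitem{GL} N.~Garofalo and F.-H. Lin. Monotonicity properties of variational integrals, $A_p$ weights and unique continuation. \emph{Indiana Univ. Math. J.}, 35:245--268, 1986.
\bibitem{GKLU} A.~Greenleaf, Y.~Kurylev, M.~Lassas, and G.~Uhlmann. Isotropic transformation optics: approximate acoustic and quantum cloaking. \emph{New J. Phys.}, 10:115024, 2008.
\bibitem{GLU} A.~Greenleaf, M.~Lassas, and G.~Uhlmann. On nonuniqueness for Calder\'on's inverse problem. \emph{Math. Res. Lett.}, 10:685--693, 2003.
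\bibitem{KSVW} R.~V. Kohn, H.~Shen, M.~S. Vogelius, and M.~I. Weinstein. Cloaking via change of variables in electric impedance tomography. \emph{Inverse Problems}, 24:015016, 2008.
\bibitem{MP} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.}, 83:2583--2603, 2014.
\bibitem{Mi} K.~Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients. \emph{Arch. Rational Mech. Anal.}, 54:105--117, 1974.
\bibitem{Pl} A.~Pli\'s. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 11:95--100, 1963.
\bibitem{RW} B.~Roth and W.~Whiteley. Tensegrity frameworks. \emph{Trans. Amer. Math. Soc.}, 265:419--446, 1981.
\bibitem{Sharp} Sharp nonuniqueness for Calder\'on's problem below $W^{1,2}$. Preprint, arXiv:2612.48640.
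\end{thebibliography}

\end{document}
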